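# Ranked-Pairs Voting Needs $2^{\Theta(m^2)}$ Convex Certificates and, under the Satisfiability Hypothesis, Time $2^{m^{2-o(1)}}$ to Bribe

Claude

*Autonomous unpublished manuscript*

## Abstract

Hemaspaandra, Lavaee, and Menton proved that ranked-pairs elections with $m$ candidates are fixed-parameter tractable to bribe and control, by looping over $2^{\Theta(m^2\log m)}$ linear systems that certify the winner. We prove unconditionally that the least possible number of convex certificates is $2^{\Theta(m^2)}$. We also give two algorithms for unweighted, unpriced bribery. Up to polynomial factors, one achieves additive error $\binom m2$ in time $2^{O(m^2)}$, and the other achieves ratio $1+\varepsilon$ in time $2^{O(\varepsilon^{-2}m\log^2m)}$. Under the Satisfiability Hypothesis both exponents are optimal up to a factor $m^{o(1)}$, the second for $\varepsilon=m^{-\gamma}$ with any fixed $0<\gamma\le1/2$. In particular, that hypothesis rules out a parameter dependence of $2^{O(m^{2-\delta})}$ for exact bribery. It does the same for control by adding or deleting voters.

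## 1 Introduction

Ranked pairs [19] builds a ranking by accepting pairwise majorities from strongest to weakest, skipping any that would create a cycle. It is NP-hard to bribe and to control [16, 21]. Hemaspaandra, Lavaee, and Menton [7] showed that these problems can nevertheless be solved in time $f(m)I^{O(1)}$, where $m$ is the number of candidates and $I$ is the input size.

Their tool is a *winner-set certification framework*: a family of linear systems that together describe the profiles in which a given candidate wins. For ranked pairs, their family has $2^{\Theta(m^2\log m)}$ members. They solve an integer program for each member, and the resulting bound on $f$ is doubly exponential. We ask how small a framework can be, and how small $f$ can be for an arbitrary algorithm.

We answer the first question up to a constant in the exponent. The smallest framework has $2^{\Theta(m^2)}$ members. The lower bound allows arbitrary convex constraints and any number of auxiliary real variables, and each auxiliary integer variable lowers it by only a factor of two.

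For the second question we assume the Satisfiability Hypothesis (SH), which rules out solving 3-SAT in time $2^{O(N^{1-\delta})}$ for any $\delta>0$. Under SH, $f(m)$ cannot be $2^{O(m^{2-\delta})}$ for bribery, for adding voters, or for deleting voters. This holds for both constructive and destructive goals, so it also applies to computing the margin of victory.

Our main result says how much approximation helps. Fix $0<\gamma\le1/2$. Under SH, the best parameter dependence for approximating bribery within a factor $1+m^{-\gamma}$ is
$$2^{m^{1+2\gamma\pm o(1)}}.$$
The lower bound survives an additional additive error of $2^m$. At $\gamma=1/2$ it nearly reaches the size of the optimal framework, and a loop over that framework finds a bribery within $\binom m2$ voters of the optimum.

## 2 Presentation of the Key Idea

The output of ranked pairs is a ranking, so one might expect about $m!$ cases to suffice. However, a certificate must also explain each overruled majority. A majority for $b$ over $a$ is overruled when *some* path of stronger majorities leads from $a$ to $b$. We build elections with $\Omega(m^2)$ independent disjunctions of this kind, in which the goal is met exactly when all of them hold. Averaging two different ways of satisfying them makes one fail. This gives the lower bound on frameworks.

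For the matching upper bound, we choose all the explaining paths to be shortest paths under a single length function. There are only $2^{O(m^2)}$ such systems of paths.

To bound arbitrary algorithms, we let the disjunctions be the clauses of a formula. The difficulty is to obtain a large gap with few candidates. We arrange the variables in $s\times s$ matrices and spend $O(s)$ candidates per matrix. A single vote cannot encode an assignment to such a matrix, but it can mark a rectangle in it. For any assignment, there is a distribution on rectangles that marks true entries with probability $1/4+\Theta(s^{-1/2})$ and false entries with probability $1/4-\Theta(s^{-1/2})$. The briber therefore expresses an assignment by choosing a mixture of voters.

We design the electorate so that making a variable both true and false costs an extra factor $1+\Omega(s^{-1/2})$. A formula with about $ms$ clauses then yields a gap $\varepsilon\approx s^{-1/2}$. This accounts for the exponent $m/\varepsilon^2$.

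## 3 Definitions

There are $m\ge2$ candidates. A *vote* $v$ is a linear order on them. We put $v(a,b)=1$ if $v$ ranks $a$ above $b$, and $v(a,b)=-1$ otherwise. A *profile* is a vector $\mathbf n=(n_v)\in\mathbb N^{m!}$, with $n=\sum_vn_v$ voters. Its *weighted majority graph* (WMG) is $D=\sum_vn_vv$. This is a function on *edges*, meaning ordered pairs of distinct candidates, and $D(b,a)=-D(a,b)$.

Fix a tie-breaking order on the edges that is independent of the votes and computable in polynomial time. An edge *precedes* another if it has greater weight, or has equal weight and is favored by this order. Ranked pairs considers the edges in order of precedence and *locks* each one unless it closes a directed cycle with previously locked edges. The locked edges form a linear order, the *ranking*, whose top candidate wins. This covers the tie-breaking rules of [7], and it makes sense for real weights. All our results hold for every such tie-breaking order.

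Given a linear order $\sigma$, an edge $(a,b)$ is *descending* if $\sigma(a,b)=1$, and *ascending* otherwise.

**Name:** Bribery, control by deleting voters, and control by adding voters.

**Given:** A nonempty profile and a distinguished candidate $p$. For adding voters, a pool of additional votes is also given.

**Task:** Find the least number $\mathrm{OPT}$ of steps that meet the *goal*, with $\mathrm{OPT}=\infty$ if it cannot be met. A step respectively changes one vote arbitrarily, deletes one vote, or adds one unused vote from the pool. The constructive goal is that $p$ wins. The destructive goal is that $p$ does not win.

Voters have no weights or prices. Our algorithms accept multiplicities in binary, and our lower bounds hold even when votes are listed one by one.

**Definition 3.1.** A *framework* for a goal is a family of convex sets $K_1,\dots,K_F\subseteq\mathbb R^{m!}\times\mathbb R^h\times\mathbb R^r$ with the following property. A profile $\mathbf n$ meets the goal if and only if $(\mathbf n,y,u)\in K_i$ for some $i$, some $y\in\mathbb R^h$, and some $u\in\mathbb Z^r$. The framework's *size* is $F\cdot2^r$.

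The family looped over in [7] is a framework of polyhedra with $h=r=0$.

We use SH, due to Stearns and Hunt [18], in the following equivalent form [15, Lemma 2.1]: for no $\delta>0$ can satisfiability of 3-CNF formulas with $N$ clauses be decided deterministically in time $2^{O(N^{1-\delta})}$.

## 4 Related Work

NP-hardness of attacks on ranked pairs was studied by Parkes and Xia [16], Xia [21], and Maushagen et al. [13]. Xia showed that it is already hard to decide whether the margin of victory is one. That question can be answered in time $m!\,I^{O(1)}$, so it cannot yield the bounds proved here.

Bredereck et al. [5] drew attention to the large running times of voting algorithms based on integer programming. Knop, Koutecký, and Mnich [8] then obtained single-exponential bribery algorithms for many rules. Preprints from 2026 refute the Exponential Time Hypothesis while leaving SH open. We follow the MIT Hardness Group [15] in using SH.

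The closest work on framework size is that of Xia and Conitzer [22], who bound the related "degree of consistency" of common rules, and of Koutecký et al. [9]. The latter solve fractional attacks with one linear program per winner region, and they use an averaging argument to show that Copeland needs exponentially many regions. For ranked pairs, we know of no earlier $2^{\Omega(m^2)}$ lower bound or $2^{O(m^2)}$ upper bound on framework size, and of no tight bound on the time needed for approximation.

Several of our tools are borrowed.

- The description of the ranking by paths is due to Zavist and Tideman [23]. Blom et al. [4] use linear path conditions to audit ranked pairs.
- The parity argument for integer variables is the midpoint lemma of Lubin, Vielma, and Zadik [12].
- Graham, Yao, and Yao [6] proved that there are $2^{O(m^2)}$ shortest-path patterns. We include a short proof for the acyclic case and a way to list them.
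- Our approximation scheme enumerates small samples, as in [2, 11].
- The distribution on rectangles adapts the classical "unbalancing lights" argument. Alon [1] showed that relative margins of order $m^{-1/2}$ can be achieved for every tournament.
- Making a formula regular with a routing network is a standard device from probabilistically checkable proofs.

## 5 Results on the Size of Frameworks

**Theorem 5.1.** For $m\ge9$ and either goal, the least size of a ranked-pairs framework lies between
$$4^{\lfloor(m-3)/6\rfloor^2}\qquad\text{and}\qquad m!\,4^{m^2}.$$
The lower bound holds even if the framework need only be correct for one particular number $n=O(m^2)$ of voters. The upper bound is attained by polyhedra without auxiliary variables, which can be listed in time $2^{O(m^2)}$.

We prove the lower bound first, using elections that we will need again in Section 7.

### 5.1 Testing Elections and the Lower Bound

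A *testing election* has candidates $q^+,q^-,t$, four disjoint sets $A,A',B',B$ of further candidates, and possibly some dummies. Each member of $A'$ is a *delegate* of one member of $A$. Each member of $B'$ is a delegate of one member of $B$.

Some pairs $(a,b)\in A\times B$ are *tests*. Each test $(a,b)$ has a set of *options*, which are edges $(a',b')$ from a delegate of $a$ to a delegate of $b$. The edges are divided into tiers.

| Tier | Edges |
|---|---|
| 4 | $(q^+,x)$ for $x\notin\{q^+,q^-\}$; $(q^-,b)$ for $b\in B$; $(a,t)$ for $a\in A$; $(a,a')$ for each delegate $a'$ of $a\in A$; $(b',b)$ for each delegate $b'$ of $b\in B$ |
| 3 | all options, and the *test edge* $(b,a)$ of each test $(a,b)$ |
| 2 | $(t,q^-)$ |
| 1 | $(q^-,q^+)$ |
| 0 | all other edges |

A WMG is *tiered* if every edge is strictly heavier than all edges of lower tiers. A test *passes* if one of its options precedes its test edge.

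**Lemma 5.2.** In a tiered WMG, $q^+$ wins if all tests pass, and $q^-$ wins otherwise.

*Proof.* The options and tier-4 edges all descend in the order $q^+,q^-,A,A',B',B,t$, followed by the dummies. So until some test edge is locked, each of them is locked at its turn. During this period, a locked path from $a\in A$ to $b\in B$ must have the form $a,a',b',b$, where $(a',b')$ is an option of $(a,b)$. Hence a test edge considered during this period is rejected exactly when its test passes.

Suppose all tests pass. Then no test edge is locked, and after tier 3 the candidate $q^-$ reaches only $B$. So $(t,q^-)$ is locked, and $q^+$ reaches everyone.

Otherwise, the first test edge $(b,a)$ whose test fails is locked. The path $q^-,b,a,t$ then causes $(t,q^-)$ to be rejected. No locked edge enters $q^-$, so $(q^-,q^+)$ is locked, and $q^-$ reaches everyone. ∎

We take $p=q^+$ for the constructive goal and $p=q^-$ for the destructive goal. In both cases, a tiered WMG meets the goal exactly when all tests pass.

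*Proof of the lower bound in Theorem 5.1.* Let $\alpha=\lfloor(m-3)/6\rfloor$ and $|A|=|B|=\alpha$. Give each member of $A\cup B$ two delegates, and make the remaining candidates dummies. Every pair in $A\times B$ is a test, with all four possible options.

For each of the $4^{\alpha^2}$ ways $\chi$ of choosing one option per test, define a WMG $D_\chi$ as follows.

- Tiers 4, 2, and 1 have weights 28, 8, and 4.
- Test edges have weight 20.
- Chosen options have weight 24, and the other options have weight 12.
- Pairs not determined by these rules have weight 0.

Realize $D_\chi/2$ by Lemma A.1 and duplicate every voter. The resulting profiles $\mathbf n_\chi$ have even entries and the same number $n=O(m^2)$ of voters. They all meet the goal.

For $\chi\ne\chi'$, the midpoint of $\mathbf n_\chi$ and $\mathbf n_{\chi'}$ is a profile with $n$ voters and a tiered WMG. At a test where $\chi$ and $\chi'$ differ, every option has weight at most 18. That test fails, so the midpoint does not meet the goal.

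Now take a framework and choose witnesses $(\mathbf n_\chi,y_\chi,u_\chi)\in K_{i_\chi}$. If $F2^r<4^{\alpha^2}$, two different choices have the same $i_\chi$ and the same $u_\chi$ modulo 2. The midpoint of their witnesses lies in the same convex set, and its $u$-part is integral. The framework thus accepts a profile that does not meet the goal, a contradiction. ∎

### 5.2 A Matching Framework

**Lemma 5.3** (see [23]). A real WMG $D$ has ranking $\sigma$ if and only if, whenever $\sigma$ ranks $a$ above $b$, there is a descending path from $a$ to $b$ all of whose edges precede $(b,a)$. Consequently, if $D$ has ranking $\sigma$ and $D'\ge D$ on descending edges, then $D'$ has ranking $\sigma$.

*Proof.* If the ranking is $\sigma$, then $(b,a)$ is rejected, and the locked path that causes the rejection has the required form.

Conversely, suppose the paths exist. We show by induction along the order of precedence that exactly the descending edges are locked. A descending edge cannot close a cycle with other descending edges. An ascending edge closes a cycle with its path, which is already locked.

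For the last claim, passing to $D'$ weakly raises descending edges and weakly lowers ascending ones. So the same paths work. ∎

*Remark.* Unless P = NP, the last claim conflicts with the five-candidate hardness theorem for weighted manipulation in the June 2014 version of [7]. The proof there locks both $(a_1,b_1)$ and $(a_2,b_2)$, although they form a cycle with the heavier edges $(b_1,a_2)$ and $(b_2,a_1)$. We do not use that theorem.

Fix $\sigma$, number the candidates $1,\dots,m$ from the top, and put $d=\binom m2$. Give the descending edges real lengths such that each pair $a<b$ has a unique shortest descending path $P_{ab}$. Let $T(a,b)$ be the second vertex of $P_{ab}$. We call any function $T$ that arises in this way a *path table*. A path table determines all the paths $P_{ab}$.

**Lemma 5.4** (compare [6]). There are at most $16^d$ path tables, and they can be listed in time $16^dm^{O(1)}$.

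*Proof.* Let $E$ be the set of pairs with $T(a,b)=b$. Form a multiset $\mathcal M$ by inserting $(a,c)$ and $(c,b)$, where $c=T(a,b)$, for every pair $(a,b)\notin E$. It has at most $2d$ elements, drawn from $d$ possible pairs. So there are at most $2^d\binom{3d}{d}\le16^d$ possibilities for $(E,\mathcal M)$.

Suppose that tables $T$ and $T'$ give the same $(E,\mathcal M)$. Let $\operatorname{dist}$ denote distance under lengths defining $T$. Then
$$\sum_{(a,b)\notin E}\bigl[\operatorname{dist}(a,T'(a,b))+\operatorname{dist}(T'(a,b),b)\bigr]=\sum_{e\in\mathcal M}\operatorname{dist}(e)=\sum_{(a,b)\notin E}\operatorname{dist}(a,b).$$
By the triangle inequality, the first and last sums agree term by term. Hence $c'=T'(a,b)$ lies on $P_{ab}$. Moreover $(a,c')\in E$, since it is the first edge of a shortest path for $T'$. So the part of $P_{ab}$ from $a$ to $c'$ is a single edge, and $T(a,b)=c'$. Thus $T=T'$.

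To list the tables, choose their entries by backtracking, in order of increasing $b-a$. Earlier entries determine $P_{cb}$ for all $a<c\le b$, with $P_{bb}$ empty. The choice $T(a,b)=c$ imposes the linear inequalities
$$\operatorname{len}(a,c)+\operatorname{len}(P_{cb})<\operatorname{len}(a,c')+\operatorname{len}(P_{c'b})\qquad(a<c'\le b,\ c'\ne c).$$
Keep a choice only if the accumulated system is solvable, which linear programming decides. A solution can be perturbed so that all paths have distinct lengths. So every retained partial table extends to a path table, and the search takes polynomial time per table. ∎

*Proof of the upper bound in Theorem 5.1.* For an order $\sigma$ and a path table $T$, let $K(\sigma,T)$ be the set of real WMGs satisfying
$$D(e)-D(b,a)\ge\iota_{e,a,b}\qquad(a<b,\ e\in P_{ab}).$$
Here $\iota_{e,a,b}$ is 0 if tie-breaking favors $e$ over $(b,a)$, and is 1 otherwise. These inequalities are linear in the profile. By Lemma 5.3, every WMG in $K(\sigma,T)$ has ranking $\sigma$.

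Conversely, let an integral WMG $D$ have ranking $\sigma$. Give the $i$th edge in order of precedence length $2^i$. Distinct paths then have distinct lengths, so we obtain a path table $T$. If $(b,a)$ is the $j$th edge, Lemma 5.3 supplies a descending path from $a$ to $b$ of length less than $2^j$. Hence every edge of $P_{ab}$ precedes $(b,a)$, and $D\in K(\sigma,T)$.

The sets $K(\sigma,T)$ for which $\sigma$ meets the goal therefore form a framework. There are at most $m!\,16^d\le m!\,4^{m^2}$ of them, and Lemma 5.4 lists them. ∎

## 6 Bribery Algorithms

By Lemma 5.3, some optimal bribery gives every bribed voter the final ranking $\sigma$ as the new vote. Such a bribery is described by $\sigma$ and a vector $0\le x\le\mathbf n$, indexed by the distinct input votes. Its cost is $\|x\|_1$, and it produces the WMG
$$D_x=D+\sum_vx_v(\sigma-v).$$
Increasing $x$ can only raise descending edges. We use this notation for fractional $x$ as well.

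**Theorem 6.1.** For either goal, a successful bribery of at most $\mathrm{OPT}+\binom m2$ voters can be found in time $2^{O(m^2)}I^{O(1)}$.

*Proof.* For each member $K(\sigma,T)$ of the framework, minimize $\|x\|_1$ over real $x$ subject to $0\le x\le\mathbf n$ and $D_x\in K(\sigma,T)$. The best of these linear programs has value at most $\mathrm{OPT}$.

Take its solution, and consider all vectors in the box $0\le x\le\mathbf n$ with the same cost and the same WMG. They form a polytope cut out of the box by $d+1$ equations. Compute a vertex. It has at most $d+1$ fractional coordinates, which we round up. By Lemma 5.3 the ranking is still $\sigma$. The cost is an integer smaller than $\mathrm{OPT}+d+1$. ∎

For the next algorithm we use Raghavan's lattice approximation theorem [17]. Given a 0/1 matrix $G$ with $R\ge2$ rows and a rational vector $x\ge0$, one can in deterministic polynomial time round each coordinate up or down so that the result $\hat x$ satisfies
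$$\|G(x-\hat x)\|_\infty=O\bigl(\sqrt{\|x\|_1\log R}+\log R\bigr).$$

**Theorem 6.2.** For either goal and $0<\varepsilon\le1$, a successful bribery of at most $(1+\varepsilon)\mathrm{OPT}$ voters can be found in time $2^{O(\varepsilon^{-2}m\log^2m)}I^{O(1)}$.

*Proof.* Put $\eta=\varepsilon/2$ and $L=\lceil c\,\eta^{-2}\log m\rceil$, for a sufficiently large constant $c$. We generate a list of briberies and return the cheapest successful one.

For each order $\sigma$, first list all integral $0\le x\le\mathbf n$ with $\|x\|_1\le L$. Next, let $G$ have a row for each descending edge $e$ and a column for each distinct input vote $v$, with $G_{ev}=(1-v(e))/2$. Thus $D_x(e)=D(e)+2(Gx)_e$. For each average $\bar g$ of $L$ columns, with repetitions allowed, and each power $\tilde\mu\in[1,n]$ of $1+\eta/20$, solve
$$\min\|x\|_1\quad\text{subject to}\quad0\le x\le\mathbf n,\qquad Gx\ge\tilde\mu(\bar g-\eta/20).\tag{1}$$
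Scalars are subtracted coordinatewise. If (1) is feasible, round its solution by Raghavan's theorem, applied to $G$ with an all-ones row appended, and list the result. There are at most $m!$ columns, so the time bound holds.

Let $(\sigma,x^*)$ be optimal, with cost $k$. If $k\le L$, it is on the list. So assume $k>L$. Put
$$\lambda=\eta k/n\le1/2,\qquad x'=x^*+\lambda(\mathbf n-x^*),\qquad\mu=\|x'\|_1.$$
Then $k\le\mu\le(1+\eta)k$ and
$$D_{x'}=(1-\lambda)D_{x^*}+\eta k\,\sigma.$$
The WMG $(1-\lambda)D_{x^*}$ has ranking $\sigma$. By Lemma 5.3, every bribery $x$ with $Gx\ge Gx'-\eta k/2$ therefore succeeds.

Sample $L$ columns independently with probabilities $x'_v/\mu$. Hoeffding's inequality and a union bound show that some average $\bar g$ satisfies $\|\bar g-Gx'/\mu\|_\infty\le\eta/20$. Choose $\tilde\mu$ with $\tilde\mu\le\mu\le(1+\eta/20)\tilde\mu$. Since $0\le Gx'\le\mu\le2k$,
$$Gx'\ \ge\ \tilde\mu(\bar g-\eta/20)\ \ge\ Gx'-3\eta\mu/20\ \ge\ Gx'-3\eta k/10.$$
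So $x'$ is feasible for (1), and the optimum of (1) is at most $\mu$.

Since $k>L$, rounding changes each row sum, and the cost, by at most $\eta k/5$. The rounded vector satisfies $G\hat x\ge Gx'-\eta k/2$, so it succeeds. Its cost is at most $(1+6\eta/5)k\le(1+\varepsilon)k$. ∎

## 7 Lower Bounds for Bribery and Control

**Theorem 7.1.** Assume SH, and fix $0<\gamma\le1/2$ and $\delta>0$. For ranked-pairs bribery, deleting voters, or adding voters, with either goal, no algorithm running in time $2^{O(m^{1+2\gamma-\delta})}I^{O(1)}$ always outputs a value between
$$\mathrm{OPT}\qquad\text{and}\qquad(1+m^{-\gamma})\,\mathrm{OPT}+2^m.$$
In particular, none of these problems can be solved exactly, or with additive error $\binom m2$, in time $2^{O(m^{2-\delta})}I^{O(1)}$.

We first put formulas into a regular form, then construct the election, and finally choose the parameters.

### 7.1 Regular Formulas

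Consider Boolean variables $y_{i,z}$, where $i\in\{0,\dots,2\ell-2\}$ is a *layer* and $z\in\mathbb F_2^\ell$ is an *address*. A *family* of clauses is specified by a set $U\subseteq\mathbb F_2^\ell$ and, for each $j\in\{1,2,3\}$, a layer $i_j$, a shift $w_j\in\mathbb F_2^\ell$, and a sign. It has one clause for each $z\in U$. The $j$th literal of that clause is $y_{i_j,z+w_j}$ with the $j$th sign.

**Lemma 7.2.** Let $\ell=\lceil\log_2N\rceil+2$. A 3-CNF formula with $N$ clauses can be converted in polynomial time into an equisatisfiable union of $O(\ell)$ families in which no clause contains opposite literals.

*Proof.* Give each clause its own index $u\in\mathbb F_2^{\ell-2}$, and give its three literal occurrences the addresses $(u,01),(u,10),(u,11)$. Replace the variable at address $z$ by $y_{0,z}$. The clauses now form at most eight families, one per sign pattern.

Let $\pi$ cyclically permute the addresses of each original variable and fix the unused addresses. It remains to enforce $y_{0,z}=y_{0,\pi(z)}$ for all $z$.

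By Beneš routing [3, 20] (see also [10]), we can in polynomial time write $\pi=\pi_{2\ell-1}\circ\dots\circ\pi_1$. Here each $\pi_i$ is a permutation, and there is a unit vector $e_i$ with $\pi_i(z)\in\{z,z+e_i\}$ for all $z$. Add the equivalences
$$y_{i-1,z}\leftrightarrow y_{i,\pi_i(z)}\qquad(1\le i\le2\ell-1,\ z\in\mathbb F_2^\ell),$$
reading layer $2\ell-1$ as layer 0. An assignment to layer 0 extends to a solution of these equivalences exactly when it is invariant under $\pi$.

Write each equivalence as two clauses, repeating a literal to obtain width three. For each $i$, the two shifts and two directions give at most four families. Each new clause involves two different layers, and each original clause involves three different addresses. So no clause contains opposite literals. ∎

### 7.2 The Gap Construction

**Lemma 7.3.** Given a 3-CNF formula with $N$ clauses, a power of two $s$ with $2\le s\le\sqrt N$, and a positive multiple $k$ of $2^{s+5}$, one can construct an instance of any of the three problems, with either goal, such that:

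1. The number $m$ of candidates does not depend on $k$, and $N/s\le m=O((N\log N)/s)$.
2. If the formula is satisfiable, then $\mathrm{OPT}\le k$.
3. If it is unsatisfiable, then $\mathrm{OPT}>\bigl(1+\frac1{12\sqrt s}\bigr)k$.

The construction takes time $k^{O(1)}2^{O((N\log N)/s)}$.

*Proof.* Apply Lemma 7.2. Split each address as $z=(g,r,c)$, where the *row* $r$ and the *column* $c$ have $\log_2s$ bits each. The remaining bits form the *block* $g$. Let $\theta=1$ for bribery and $\theta=0$ for the two control problems. Put
$$\rho=2^{-s}\binom{s}{s/2}\ge\frac1{\sqrt{2s}}.$$
Note that $\rho k$ is a positive multiple of 32.

**Candidates.** We build a testing election. For each family $\mathcal F$ and block $g$, create a candidate $a_{\mathcal F,g,r}\in A$ for every row and a candidate $b_{\mathcal F,g,c}\in B$ for every column. Give each three delegates, numbered $1,2,3$.

The clause of $\mathcal F$ at $(g,r,c)$ becomes the test $(a_{\mathcal F,g,r},b_{\mathcal F,g,c})$. Its $j$th literal becomes the option joining the two $j$th delegates. Each family contributes $8\cdot2^\ell/s$ candidates, which proves item 1.

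For an option $o=(a',b')$ of a test $(a,b)$, define the linear function
$$f_o(D)=D(a',b')+D(a,b).$$
We apply it to single votes as well as to WMGs. The option precedes its test edge if $f_o(D)>0$, and only if $f_o(D)\ge0$. Two options *conflict* if they represent opposite literals. Conflicting options belong to different tests.

**Probe votes.** A *pattern* chooses a set $X_{i,g}$ of rows and a set $Y_{i,g}$ of columns for every layer $i$ and block $g$. It *marks* the variable $y_{i,(g,r,c)}$ if $r\in X_{i,g}$ and $c\in Y_{i,g}$. There are $2^{O(\ell2^\ell/s)}$ patterns.

A vote *inverts* an option $(a',b')$ if it ranks $b'$ above $a'$. For each pattern we construct a vote, its *probe*, with three properties.

- It ranks $B$ above $A$.
- It inverts the option of a positive literal exactly when the variable is marked.
- It inverts the option of a negative literal exactly when the variable is unmarked.

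To do so, fix $\mathcal F$, $g$, and $j$, and consider the corresponding group of $s$ row delegates and $s$ column delegates. Write the $j$th shift as $w_j=(g_j,r_j,c_j)$. The variable represented at $(r,c)$ is marked exactly when $r\in X$ and $c\in Y$, where
$$X=X_{i_j,g+g_j}+r_j,\qquad Y=Y_{i_j,g+g_j}+c_j.$$
If the $j$th sign is positive, order the group as
$$\text{rows outside }X\ \succ\ \text{columns in }Y\ \succ\ \text{rows in }X\ \succ\ \text{columns outside }Y.$$
A column is then above a row exactly when the pair lies in $X\times Y$. If the sign is negative, use the reverse order. The groups are disjoint, so we may concatenate them and append $B,A,q^+,q^-,t$.

A probe $v$ has $f_o(v)=-2$ if it inverts $o$, and $f_o(v)=0$ otherwise. It inverts exactly one of any two conflicting options $o,o'$. Hence
$$f_o(v)+f_{o'}(v)=-2.\tag{2}$$

**The electorate.** Take $k$ copies of the probe of each pattern, and let $P\ge2k$ be the total number of copies. For bribery and deletion, put these votes in the election. For addition, put their reverses in the pool instead.

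For each option, define the even integer
$$\Delta_o=2\theta k+\begin{cases}(1+\rho)k/2&\text{if its literal is positive,}\\(3+\rho)k/2&\text{if its literal is negative.}\end{cases}$$
We want the initial WMG $D$ to give each option $o$ weight $60P+2-\Delta_o$. Every other edge of tier $j\ge1$ is to have weight $20jP$, and all undetermined pairs are to have weight 0. Then
$$f_o(D)=2-\Delta_o.\tag{3}$$
Since $2\le\Delta_o\le2P$, and one step changes a weight by at most 2, every attack of at most $P$ steps leaves the WMG tiered.

Both $D$ and the contribution of the probes are even. So we can obtain $D$ by adding $O(m^2P)$ padding votes from Lemma A.1, with $H=B\cup A'$. This gives the stated construction time.

The padding voters can also be bribed or deleted, so we must bound their usefulness. An $H$-split vote has $f_o=0$ for every option. For conflicting $o,o'$, the four terms of $f_o+f_{o'}$ concern four different pairs of candidates, and an adjacent swap changes at most one of them. Together with (2), this shows that *every* vote $v$ in the election satisfies
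$$f_o(v)+f_{o'}(v)\ge-2.\tag{4}$$

**Satisfiable formulas.** Write a satisfying assignment as $M_{i,g,r,c}\in\{-1,1\}$, with 1 meaning true. Let $\xi$ consist of a sign $\xi_r$ for each row and one extra sign $\xi_*$. Define
$$\zeta_{i,g,c}=\operatorname{sign}\Bigl(\xi_*+\sum_rM_{i,g,r,c}\,\xi_r\Bigr).$$
The sum has an odd number of terms, so it is nonzero. Associate with $\xi$ the pattern
$$X_{i,g}=\{r:\xi_r=1\},\qquad Y_{i,g}=\{c:\zeta_{i,g,c}=1\}.$$

For uniformly random $\xi$, both $\xi_r$ and $\zeta_{i,g,c}$ have mean zero. The $s$ terms other than the $r$th sum to zero with probability $\rho$. In that event $\zeta_{i,g,c}=M_{i,g,r,c}\,\xi_r$, and otherwise those terms alone determine $\zeta_{i,g,c}$. Thus $\mathbb E[\xi_r\zeta_{i,g,c}]=\rho M_{i,g,r,c}$, and $y_{i,(g,r,c)}$ is marked with probability
$$\mathbb E\Bigl[\frac{(1+\xi_r)(1+\zeta_{i,g,c})}4\Bigr]=\frac{1+\rho M_{i,g,r,c}}4.$$

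For each $\xi$, select $k/2^{s+1}$ copies of its probe. This selects $k$ votes in total, so enough copies are available. According to the problem, delete them, add their reverses, or bribe them to a vote ranking $A$ above $B$ and $A'$ above $B'$.

The option of a true positive literal is inverted by a fraction $(1+\rho)/4$ of the selected probes. For a true negative literal the fraction is $(3+\rho)/4$. Each inverting probe contributes 2 to the increase of $f_o$, and in bribery each new vote contributes another 2. So for every true literal, $f_o$ increases by exactly $\Delta_o$, and by (3) it becomes 2. Every test passes, and Lemma 5.2 gives item 2.

**Unsatisfiable formulas.** Suppose an attack of $k'\le(1+\rho/8)k$ steps succeeds. Since $k'\le P$, all tests pass. So each test has an option with $f_o\ge0$ after the attack. Two of these options, $o$ and $o'$, must conflict, since otherwise their literals would give a satisfying assignment.

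By (3), the attack has increased $f_o+f_{o'}$ by at least
$$\Delta_o+\Delta_{o'}-4=(2+4\theta)k+\rho k-4.$$
By (2) and (4), one addition or deletion increases this sum by at most 2, and one bribe increases it by at most 6. Each step therefore contributes at most $2+4\theta$. Since $\rho k>16$,
$$k'\ge k+\frac{\rho k-4}{6}>k+\frac{\rho k}8,$$
a contradiction. Item 3 follows because $\rho/8\ge1/(12\sqrt s)$. ∎

Initially all tests fail, so $q^-$ wins. For destructive bribery, $\mathrm{OPT}$ is therefore the margin of victory of the constructed election.

### 7.3 Choosing the Parameters

*Proof of Theorem 7.1.* By decreasing $\gamma$ and $\delta$, we may assume that $\gamma$ is rational and $\delta<1$. Given a formula with $N$ clauses, for $N$ sufficiently large, let $s$ be the largest power of two not exceeding $N^{2\gamma/(1+2\gamma)}/576$. Then $2\le s\le\sqrt N$, and Lemma 7.3 gives
$$m=O\bigl(N^{1/(1+2\gamma)}\log N\bigr),\qquad m\ge m^{2\gamma}\ge(N/s)^{2\gamma}\ge576s.$$
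Take $k=4^m$, which is a multiple of $2^{s+5}$. Both $m^{-\gamma}k$ and $2^m$ are at most $k/(24\sqrt s)$. So the supposed algorithm outputs at most $(1+\frac1{12\sqrt s})k$ exactly when the formula is satisfiable.

The instance is constructed in time $2^{O(N^{1/(1+2\gamma)}\log N)}$, which also bounds $I^{O(1)}$. Moreover,
$$m^{1+2\gamma-\delta}=O\bigl(N^{1-\delta/(1+2\gamma)}\log^2N\bigr).$$
The total time is thus $2^{O(N^{1-\delta'})}$ for some $\delta'>0$, contradicting SH. The last assertion of the theorem follows from the case $\gamma=1/2$. ∎

For adding voters, no approximation ratio avoids the quadratic exponent.

**Corollary 7.4.** Assume SH and fix $\delta>0$. For ranked-pairs control by adding voters, with either goal, one cannot decide whether $\mathrm{OPT}<\infty$ in time $2^{O(m^{2-\delta})}I^{O(1)}$.

*Proof.* Use Lemma 7.3 with the largest permitted $s$ and with $k=2^{s+5}$. Before padding, add one test $(a_0,b_0)$ on four new candidates, with a single option $o_0=(a_0',b_0')$ of weight $60P+2k+2$. Let every pool vote rank $b_0$ above $a_0$ and $b_0'$ above $a_0'$. The pool has $P$ votes, so every attack leaves the WMG tiered.

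After $k'$ additions, $f_{o_0}=2k+2-2k'$. The new test thus passes for $k'\le k$ and fails for $k'\ge k+2$. A satisfiable formula still gives a successful attack. For an unsatisfiable formula, an attack with $k'\le k+1\le(1+\rho/8)k$ fails an old test, so $\mathrm{OPT}=\infty$.

Here $m=O(\sqrt N\log N)$, and the construction takes time $2^{O(\sqrt N\log N)}$. The supposed algorithm would therefore contradict SH. ∎

## 8 Open Problems

The table collects our results for unweighted, unpriced ranked pairs. Every entry holds for both goals. Running times omit the factor $I^{O(1)}$.

| Quantity or task | Upper bound | Lower bound |
|---|---|---|
| Framework size | $2^{O(m^2)}$ | $2^{\Omega(m^2)}$, unconditional |
| Bribery with additive error $\binom m2$ | $2^{O(m^2)}$ | $2^{m^{2-o(1)}}$, under SH |
| Bribery with ratio $1+m^{-\gamma}$, $0<\gamma\le\frac12$ | $2^{O(m^{1+2\gamma}\log^2m)}$ | $2^{m^{1+2\gamma-o(1)}}$, under SH |
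| Exact bribery, adding voters, or deleting voters | FPT [7] | $2^{m^{2-o(1)}}$, under SH |

We have not matched the lower bound in the last row, and our running-time bounds do not address manipulation or partition of voters. It remains open whether deleting voters has an approximation scheme as fast as that for bribery, or instead resists approximation as adding voters does. Finally, Theorem 5.1 places the binary logarithm of the optimal framework size between $(1/18-o(1))m^2$ and $(2+o(1))m^2$. We do not know the right constant.

## Appendix A. McGarvey's Method with Split Votes

We need McGarvey's construction [14] with some control over the votes it uses. Given a set $H$ of candidates, call a vote *$H$-split* if it ranks $H$ entirely above, or entirely below, the other candidates.

**Lemma A.1.** Let $H$ be any set of candidates, and let $W$ be an antisymmetric function on edges with even integer values. Then $W$ is the WMG of a profile with $\sum_{\{a,b\}}|W(a,b)|$ voters, each of whose votes differs from an $H$-split vote by at most one adjacent swap. The profile can be constructed in time polynomial in $m$ and its number of voters.

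*Proof.* Any two candidates $a,b$ are adjacent in some $H$-split vote. If they lie on different sides of the split, place them at the boundary. Take this vote and its reverse. Both are $H$-split, and their contributions cancel. In the one that ranks $b$ above $a$, swap these two candidates. The resulting pair of votes contributes 2 to $(a,b)$, $-2$ to $(b,a)$, and 0 to every other edge. Use $W(a,b)/2$ such pairs for each edge of positive weight. ∎
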